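\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hS}{\hat{S}}
\newcommand{\chS}{\hat{\mathcal{S}}}
\newcommand{\chU}{\hat{\mathcal{U}}}
\newcommand{\TM}{\mathsf{M}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Keyless Simulation of One Noisy Channel by Another is Undecidable,
with an Application to the Secrecy of the Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With unlimited shared randomness, one discrete memoryless channel simulates
another at the ratio of their capacities. We show that without shared
randomness, no algorithm can decide, from two rational transition matrices of
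arbitrary finite size, whether a given simulation rate is achievable. The
optimum rate cannot even be approximated within a fixed additive error. The
same construction gives a negative answer to a problem left open by Merhav:
the maximum equivocation of the legitimate receiver's reconstruction in
Shannon's secrecy system is not computable. This holds with a noisy main
channel, no key, no side information, and a wiretapper who observes nothing.
The minimum distortion of keyless joint source--channel coding under perfect
realism is not computable either. Hence none of these three problems has a
general single--letter formula with computable cardinality bounds. The proof
builds channels on which every good code behaves like an interleaved systematic
code, and then invokes the undecidability of subgroup tests, due to Bowen,
Chapman, Lubotzky and Vidick.\\

\noindent
{\bf Index Terms:} channel simulation, Shannon's cipher system, equivocation,
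systematic codes, perfect realism, undecidability.
\end{abstract}

\section{Introduction}

Merhav \cite{M08} gave a single--letter solution of Shannon's secrecy system
with a degraded wiretap channel and degraded side information, where secrecy is
measured by the equivocation of the source. He also asked for the best
equivocation of the {\it reconstruction}, the sequence that is actually
delivered. He had treated this criterion in a different model \cite{M06}, but
in \cite{M08} it remained open. Kittichokechai, Oechtering and Skoglund
\cite{KOS} later obtained inner and outer bounds for a noiseless link with side
information.

The two criteria differ in a basic way. Channel noise that reaches the
reconstruction adds to its entropy, so systematic (uncoded) transmission can do
the work of a secret key. The largest entropy is obtained when the end--to--end
system behaves as a memoryless test channel. The question of \cite{M08} thus
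leads to a more fundamental one: when can one noisy channel be converted into
another without a key?

With an unlimited key, the reverse Shannon theorem \cite{BSST} shows that the
conversion rate is the ratio of the capacities. If the available channel is
noiseless and the input is memoryless, the keyless rate is governed by Wyner's
common information \cite{Cuff}. For two noisy channels, Haddadpour {\it et al.}
\cite{HYBGA} obtained inner and outer bounds. The picture is similar when only
the distribution of the reconstruction is prescribed, as under perfect realism.
The noiseless case is solved in \cite{SLY}. For noisy channels, Qu {\it et al.}
\cite{Qu} showed that separation is optimal with unlimited common randomness
and suboptimal without it, and they proposed a hybrid scheme.

In this paper, we prove that the general keyless versions of these problems
have no computable solution. Whether single--letter solutions must exist is an
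old question \cite{Korner}. Uncomputability is known for networks with
arbitrarily many nodes \cite{Li}, for channels with memory \cite{EPG}, and,
recently, for quantum channels \cite{BMZ,QC}; in particular, \cite{BMZ} imports
undecidability from non--local games, which are also its origin here. Our
setting is classical and memoryless, with one sender, one receiver and
vanishing error. The only deep result that we use is the undecidability of
subgroup tests \cite{BCLV,BCV}.

Section 2 contains the definitions, the main theorem and its consequences.
Section 3 presents an undecidable design problem for systematic codes and turns
it into a pair of channels. The converse part is proved in Section 4, and the
direct part in Section 5.

\section{Problem Formulation and Main Result}

Random variables (RV's) are written in capital letters and alphabets in
calligraphic letters, and $U^N=(U_1,\ldots,U_N)$. Logarithms are to base 2. We
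write $[n]=\{1,\ldots,n\}$ and $[a]_+=\max\{a,0\}$, and $\triangle$ denotes
symmetric difference. All sources and discrete memoryless channels (DMC's) have
finite alphabets. As inputs to an algorithm, they are given by tables of
rational numbers, as are distortion measures.

Fix a memoryless source $P_U$ and a DMC $P_{Y|X}$. An $(N,n)$ {\it codec}
consists of a finite--valued key $K$, independent of the source, an encoder
$P_{X^n|U^NK}$, and a decoder $P_{\hU^N|Y^nK}$. Both parties may thus use
private randomness. The codec is {\it keyless} if $K$ is constant. Its
distortion is $\frac1N\sum_i\bE d(U_i,\hU_i)$. We consider three figures of
merit.

\begin{enumerate}
\item The {\it simulation rate} $\rho^*$ of a target DMC $P_{\hU|U}$ is the
supremum of all $\rho$ with the following property. For every $\epsilon>0$ there
is a keyless codec with $N\ge1/\epsilon$ and $N/n\ge\rho-\epsilon$ whose output
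distribution, for every input $u^N$, is within $\epsilon$ of
$\prod_iP_{\hU|U}(\cdot|u_i)$ in total variation.

\item The {\it reconstruction equivocation} $\hat\Delta^*(\lambda,R,D)$ is
defined in the model of \cite{M08}, where the decoder also has side information
$V^N$, and a wiretapper sees degraded versions $W^N$ and $Z^n$ of $V^N$ and
$Y^n$. It is the supremum of all $\hat\Delta$ such that, for every
$\epsilon>0$, some codec has $n/N\le\lambda+\epsilon$,
$H(K)\le N(R+\epsilon)$, distortion at most $D+\epsilon$, and
$$H(\hU^N|W^N,Z^n)\ge N(\hat\Delta-\epsilon).$$
We need only the case of constant $V$, $W$ and $Z$, with no cost constraint.

\item The {\it distortion under perfect realism}, $D^*(\lambda)$, is the infimum
of all $D$ such that, for every $\epsilon>0$, some keyless codec has
$n/N\le\lambda+\epsilon$, distortion at most $D+\epsilon$, and an output $\hU^N$
with the same distribution as $U^N$.
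\end{enumerate}

\begin{theorem}
There is an algorithm that maps a Turing machine $\TM$ and an integer $L\ge2$
to two DMC's, $P_{Y|X}$ and $P_{\hU|U}$, with the following properties. Let $U$
be uniform, let $H_0$ be the entropy of the corresponding output of
$P_{\hU|U}$, and let $d(u,\hat u)=1\{P_{\hU|U}(\hat u|u)=0\}$.
\begin{itemize}
\item[(a)] (Converse part.) If $\TM$ does not halt, then for every sufficiently
large $L$ there is an $\epsilon>0$ such that no codec, of any block length,
satisfies
\begin{equation}\label{good}
\frac nN\le\frac12+\epsilon,\quad H(K)\le N\epsilon,\quad
\sum_{i=1}^N\bE d(U_i,\hU_i)\le N\epsilon,\quad H(\hU^N)\ge N(H_0-\epsilon).
\end{equation}
\item[(b)] (Direct part.) If $\TM$ halts, then for every $L$, some keyless
$(2n,n)$ codec realizes $2n$ independent uses of $P_{\hU|U}$ exactly. Its
encoder merely copies source bits to the channel input.
\end{itemize}
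\end{theorem}

\begin{corollary}
Consider the three statements $\rho^*<r$,
$\hat\Delta^*(\frac12,0,0)<r$ and $D^*(\frac12)>r$, where the instance and the
rational number $r$ form the input. For none of them is there an algorithm that
halts exactly when the statement is true. In particular, all three are
undecidable. Moreover, none of $\rho^*$, $\hat\Delta^*$ and $D^*$ can be
approximated on all instances within a fixed additive error.
\end{corollary}

\noindent{\it Proof.}
If $\TM$ halts, part (b) gives $\rho^*\ge2$ and
$\hat\Delta^*(\frac12,0,0)\ge H_0$ for every $L$. If it does not, part (a) gives
$\hat\Delta^*(\frac12,0,0)<H_0$ for large $L$. It also gives $\rho^*<2$, since
a simulation with error $\delta$ has distortion at most $\delta$ and output
entropy at least $NH_0-N\delta\log|\chU|-1$.

For realism, take the source $P_U\times P_{\hU}$ on $\mathcal U\times\chU$, and
apply $d$ to the first component of the source and the second component of the
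reconstruction. If $\TM$ halts, then $D^*(\frac12)=0$, as the decoder can draw
its first component independently. Otherwise $D^*(\frac12)>0$ for large $L$,
because the second source component is just private randomness of the encoder.

Suppose that one of the three algorithms exists. Run it in parallel over all
$L$ with, respectively, $r=2$, all rationals $r<H_0$, or $r=0$. Some run stops
if and only if $\TM$ does not halt, which is impossible.

Finally, $\rho^*$ is multiplied by $k$ if $P_{Y|X}$ is replaced by its $k$--th
extension. So is $\hat\Delta^*(\frac12,0,0)$ if both the source and the channel
are extended, and so is $D^*$ if $d$ is replaced by $kd$. A fixed additive error
would therefore give arbitrary precision, and hence an algorithm of the
excluded kind. $\Box$

\head{Discussion:}
A single--letter formula, in the usual sense, maximizes a computable continuous
function over auxiliary RV's with computably bounded alphabets, subject to
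non--strict inequalities between such functions. Searching over finer and finer
grids yields upper bounds that converge to this maximum. Corollary 1 therefore
excludes every such formula for $\rho^*$ and $\hat\Delta^*$, and every such
minimum for $D^*$. The same goes for formulas with a computable number of
letters. Indeed, no effectively enumerable family of computable converse bounds
is tight on all instances.

The result is insensitive to several conventions. Grouping the source symbols
in pairs makes the bandwidth factor equal to one. The conclusion for $\rho^*$
holds also for exact simulation, and also if the error is averaged over a
uniform input. Deterministic decoders, as in \cite{M08}, are covered at the end
of Section 5. Since our wiretapper observes nothing, one may demand full
equivocation of the source in addition to that of the reconstruction. On the
other hand, our alphabets grow with $\TM$ and $L$, and our main channel is
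noisy. Nothing is claimed for a fixed alphabet size or for a noiseless link.

The idea of the proof is as follows. Both channels take large tables as inputs
and reveal a few entries at random addresses. There is no spare capacity for
sending addresses, so the decoder must obtain them from the channel noise. We
show that this forces each channel table to serve a single source table. The
{\it numbers} of entries revealed from different tables in one channel use are
correlated, whereas different target symbols must be independent. Each unwanted
correlation must therefore be canceled by an opposite one between the same two
source tables. This imposes prescribed short cycles on the interleaver, and it
is undecidable whether such an interleaver exists.

\section{Systematic Codes and the Two Channels}

\head{1. The wiring problem:}
A {\it blueprint} consists of:
\begin{itemize}
\item a finite set $\calP$ of {\it ports}, each with a {\it type}
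$t(p)\in[\tau]$, where the number of ports of type $t$ is $2m_t$ for a positive
integer $m_t$;
\item an integer $e_{pq}$ for each unordered pair of ports, with $e_{pq}=0$
whenever $t(p)=t(q)$;
\item an integer $\hat e_{tt'}$ for each unordered pair of distinct types.
\end{itemize}
A {\it wiring} of size $n$ is a map $\pi:[n]\times\calP\to[2n]$. A {\it slot} is
a pair $\sigma=(i,t)\in[2n]\times[\tau]$. We say that $(j,p)$, namely port $p$
of channel use $j$, is wired to the slot $(\pi(j,p),t(p))$. Let $\deg\sigma$ be
the number of pairs $(j,p)$ wired to $\sigma$. For slots of different types, let
$e_\pi(\sigma,\sigma')$ be the sum of $e_{pq}$ over all $(j,p,q)$ such that
$(j,p)$ is wired to $\sigma$ and $(j,q)$ to $\sigma'$. The wiring is
{\it perfect} if, for all $i,i'$ and all $t\ne t'$,
\begin{equation}\label{perfect}
\deg(i,t)=m_t,\qquad e_\pi\big((i,t),(i',t')\big)=\hat e_{tt'}\,1\{i=i'\}.
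\end{equation}

\begin{lemma}
There is an algorithm that maps $\TM$ to a blueprint with the following
properties. If $\TM$ halts, a perfect wiring exists. Otherwise, there is a
$\gamma>0$ such that every wiring, of any size $n$, violates at least
$\gamma n$ of the conditions (\ref{perfect}).
\end{lemma}

We use the following result of Bowen, Chapman, Lubotzky and Vidick. An
{\it action} assigns a permutation of a nonempty finite set to each generator,
and hence to each word in the generators and their inverses.

\begin{quote}
{\bf Undecidability of subgroup tests} \cite[Theorems 7.3 and 7.4]{BCLV},
\cite{BCV}. {\it From $\TM$ one can compute finitely many generators, a
nonempty finite set $\calW_0$ of words, and a Boolean condition $\Psi(x)$ on the
truth values of ``$wx=x$'', $w\in\calW_0$, such that the following holds. If
$\TM$ halts, then in some action every point $x$ satisfies $\Psi$. Otherwise,
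the fraction of points that violate $\Psi$ is bounded away from zero over all
actions.}
\end{quote}
In the terminology of \cite{BCLV}, $\Psi$ is the conjunction of the challenges
that have positive probability.

\medskip\noindent{\it Proof of Lemma 1.}
We first remove negations. Write $\Psi$ as a conjunction of nonempty clauses.
Add a generator $J$, to be a fixed--point--free involution, and three generators
$g_{w,1},g_{w,2},g_{w,3}$ for each $w\in\calW_0$. Replace every literal
``$wx\ne x$'' by
$$\mbox{``$g_{w,l}Jg_{w,l}^{-1}w$ fixes $x$ for some $l\in\{1,2,3\}$''}.$$
For such a $J$, the new statement implies the old one. Conversely, take an
action that satisfies $\Psi$ everywhere, doubled so as to have even size, and
any such $J$. The graph with edges $\{x,wx\}$, $wx\ne x$, has maximum degree at
most two, so it is a union of three matchings. Each extends to a pairing of all
the points, that is, to a conjugate of $J$. Hence the new clauses can be
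satisfied everywhere.

Each clause now says that at least one of some words $w_1,\ldots,w_k$ fixes
$x$. Let $[w]$ denote the permutation matrix of $w$, and $1$ the empty word. For
this clause, add new generators $v_1,\ldots,v_{k-1}$ and the relation
\begin{equation}\label{clause}
[w_1]+\cdots+[w_k]=[1]+[v_1]+\cdots+[v_{k-1}].
\end{equation}
If column $x$ of (\ref{clause}) holds, then the clause holds at $x$. If the
clause holds everywhere, then $\sum_l[w_l]-[1]$ is a nonnegative integer matrix
with all row and column sums $k-1$. By K\"onig's theorem, it is a sum of $k-1$
permutation matrices, so (\ref{clause}) can be satisfied.

Let $\calW$ be a finite set of words that is closed under deleting the first
letter and contains all letters $g^{\pm1}$ and all words in (\ref{clause}). Let
$\iota$ flip the second coordinate of $[n]\times\{0,1\}$. Take unknown
bijections $\pi_w:[n]\times\{0,1\}\to[2n]$, $w\in\calW$. Impose the relations
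(\ref{clause}) with each $w$ replaced by $\pi_w\pi_1^{-1}$, together with
$$[\pi_{gw}\pi_w^{-1}]=[\pi_g\pi_1^{-1}],\qquad
[\pi_{g^{-1}}\pi_1^{-1}]=[\pi_1\pi_g^{-1}],\qquad
[\pi_J\pi_1^{-1}]=[\pi_1\iota\pi_1^{-1}],$$
for all letters $g$ and all $gw\in\calW$. These last relations say that
$w\mapsto\pi_w\pi_1^{-1}$ comes from an action in which $J$ is a
fixed--point--free involution. If $\TM$ halts, all the relations can therefore be
satisfied. Conversely, suppose that along a sequence of solutions they fail in
only $o(n)$ matrix entries. Let $J$ act as $\pi_1\iota\pi_1^{-1}$, and every
other generator $g$ as $\pi_g\pi_1^{-1}$. By induction on its length, each
$w\in\calW$ then agrees with $\pi_w\pi_1^{-1}$ outside $o(n)$ points. Thus $\Psi$
fails at only $o(n)$ points, and $\TM$ halts.

Every relation $\alpha$ has the form
\begin{equation}\label{rel}
\sum_{l=1}^{m}\varepsilon_l\,[\pi_{b_l}\iota^{s_l}\pi_{a_l}^{-1}]=0,\qquad
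\varepsilon_l=\pm1,\quad s_l\in\{0,1\},\quad a_l,b_l\in\calW .
\end{equation}
The blueprint has one type for each $w\in\calW$, with ports $(w,h)$,
$h\in\{0,1\}$. It also has two types $\alpha^-,\alpha^+$ for each relation, with
ports $(\alpha^\pm,l,h)$, $l\in[m]$, $h\in\{0,1\}$. The types are numbered
arbitrarily. Call $(a_l,h)$ the {\it partner} of $(\alpha^-,l,h)$, and $(b_l,h)$
the partner of $(\alpha^+,l,h)$. Put $e=1$ between each such port and its
partner, and $e=\varepsilon_l$ between $(\alpha^-,l,h)$ and
$(\alpha^+,l,h\oplus s_l)$. Put
$\hat e_{\alpha^-w}=|\{l:a_l=w\}|$ and $\hat e_{\alpha^+w}=|\{l:b_l=w\}|$. All
other weights are zero.

Bijections $\{\pi_w\}$ define a {\it standard} wiring: port $(w,h)$ of channel
use $j$ goes to position $\pi_w(j,h)$, and every other port goes to the same
position as its partner. All of (\ref{perfect}) then holds automatically, except
for the conditions $e_\pi((i,\alpha^-),(i',\alpha^+))=0$. These are exactly the
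entries of (\ref{rel}). Hence a perfect wiring exists if $\TM$ halts.

Now take a sequence of wirings with $o(n)$ violations. By the degree conditions,
the wiring of the ports of type $w$ agrees with some bijection $\pi_w$ outside
$o(n)$ points. Suppose that a port of type $\alpha^\pm$ goes to $i$, while its
partner, of type $w$, goes to $i'\ne i$. All weights between these two types are
nonnegative, so $e_\pi((i,\alpha^\pm),(i',w))>0$, which is a violation. If
$\deg(i',w)=1$, this violation determines the partner, and only $o(n)$ ports of
type $w$ go to slots of another degree. The wiring thus differs from a standard
one in $o(n)$ ports. Moving one port changes $O(1)$ values of $e_\pi$. So
(\ref{rel}) fails in $o(n)$ entries, and $\TM$ halts. $\Box$

\head{2. Two distributions of counts:}
Fix the blueprint of Lemma 1. For a small rational $\theta>0$, put
$\phi(z,z')=1+\theta(1-z)(1-z')$ and
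\begin{equation}\label{gf}
G(z)=\prod_{p}\frac1{2-z_p}\prod_{\{p,q\}}\phi(z_p,z_q)^{e_{pq}},\qquad
\hat G(z)=\prod_{t}\frac1{(2-z_t)^{m_t}}
\prod_{\{t,t'\}}\phi(z_t,z_{t'})^{\hat e_{tt'}}.
\end{equation}
These are probability generating functions. To see this, give power series the
submultiplicative norm $\sum_k|c_k|2^{|k|}$, where $|k|$ is the total degree.
Then $(1-z)(1-z')$ has norm 9. Choose $\theta<1/9$ with
$(1-9\theta)^{-\sum|e_{pq}|-\sum|\hat e_{tt'}|}\le3/2$. The product of the
$\phi$--factors in $G$, say $\sum_lc_lz^l$, is then within $1/2$ of 1 in norm.
The coefficient of $z^k$ in $G$ is
$$\nu(k)=2^{-|k|-|\calP|}\sum_{l\le k}c_l2^{|l|}\ \ge\
\tfrac12\cdot2^{-|k|-|\calP|}>0,$$
and $G(1,\ldots,1)=1$. The function $\hat G$ is a series of the same kind,
multiplied by further factors $1/(2-z_t)$. So it too generates a distribution,
$\hat\nu$.

Under $\nu$, each count $k_p$ is geometric with mean 1, and the counts of the
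ports of any one type are independent. Under $\hat\nu$, the count of type $t$ is
distributed as a sum of $m_t$ independent such RV's.

Given a wiring, draw $(k_{jp})_{p\in\calP}\sim\nu$ independently for
$j\in[n]$. Let $M^\pi_\sigma$ be the sum of $k_{jp}$ over all $(j,p)$ wired to
$\sigma$. Substitution in (\ref{gf}) gives
\begin{equation}\label{wiredgf}
\bE\prod_\sigma z_\sigma^{M^\pi_\sigma}
=\prod_\sigma(2-z_\sigma)^{-\deg\sigma}
\prod_{\{\sigma,\sigma'\}}\phi(z_\sigma,z_{\sigma'})^{e_\pi(\sigma,\sigma')},
\end{equation}
where the last product is over pairs of slots of different types.

\head{3. The channels:}
A {\it table} of type $t$ has $L^2$ {\it entries}, each holding $tL$ bits. The
{\it weight} $\|B\|$ of a set $B$ of entries is the sum of their types, so that
$B$ holds $L\|B\|$ bits.

An input $X$ consists of one table of type $t(p)$ for each port $p$. The channel
draws $(k_p)\sim\nu$ and, for each $p$, a list of $k_p$ independent uniform
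addresses in $[L^2]$. An item of such a list, together with its port, is called
a {\it read}. The {\it state} $S$ consists of these lists, each cut to at most
its first $L$ items. Let $B(S)$ be the set of entries addressed by $S$. The
output $Y$ consists of $S$ and the contents of $B(S)$.

An input $U$ of the target consists of one table of each type. Lists are drawn
and cut in the same way, with $\hat\nu$ in place of $\nu$. For both channels,
the probabilities of the cut lists are computable rationals, by
inclusion--exclusion on (\ref{gf}) with some variables set to 1. We may
therefore represent the lists of the target as a function of an RV $\hS$ that
is {\it uniform} on a finite set $\chS$. Let $A(\hS)$ be the set of entries
addressed. The output $\hU$ consists of $\hS$ and the contents of $A(\hS)$.
Thus $d(u,\hat u)=0$ exactly when the contents stated in $\hat u$ are correct.

Let $\bar t=\sum_pt(p)=2\sum_ttm_t$. The counts have exponential tails, and two
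addresses coincide with probability $L^{-2}$. Therefore
\begin{equation}\label{means}
\bE\|B(S)\|=\bar t-O(L^{-2}),\qquad \bE\|A(\hS)\|=\bar t/2-O(L^{-2}).
\end{equation}
In particular, the capacity $C$ of $P_{Y|X}$ and the entropy $H_0$ satisfy
\begin{equation}\label{tight}
C\le L\bar t,\qquad H_0=\log|\chS|+L\bar t/2-O(1/L).
\end{equation}

\section{Proof of the Converse Part of Theorem 1}

Suppose that for infinitely many $L$, condition (\ref{good}) can be met for
every $\epsilon>0$. We shall construct wirings with $o(n)$ violations, so that
$\TM$ halts by Lemma 1.

For each such $L$, fix a codec with $\epsilon=\epsilon_L$, where
$\epsilon_L\log|\chU|\to0$. All limits below are as $L\to\infty$, and $o(n)$
denotes a quantity whose ratio to $n=n_L$ tends to zero. Constants in $O(\cdot)$
do not depend on $L$.

By repeating the codec, we may assume that $N\ge1/\epsilon$. Add idle channel
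uses until $2n\ge N$, and then add at most $2\epsilon N$ source symbols with a
fixed reconstruction. We now have
$$N=2n,\qquad H(K)=o(n),\qquad \sum_i\bE d(U_i,\hU_i)\le3\epsilon N,\qquad
H(\hU^N)\ge NH_0-o(n).$$
Put $\Omega=(K,U^N,X^n)$, and let $\hS_i$ be the first component of $\hU_i$.

\head{Step 1: The decoder's addresses are nearly ideal.}
We have
\begin{eqnarray*}
H(\hU^N)&\le&I(\hU^N;\Omega)+H(\hS^N|\Omega)+H(\hU^N|\hS^N,U^N)\\
&\le&H(K)+nC+H(\hS^N|\Omega)+o(n),
\end{eqnarray*}
by data processing and Fano's inequality. With (\ref{tight}), this gives
$N\log|\chS|-H(\hS^N|\Omega)=o(n)$.

Marton's inequality \cite{Marton} says that a distribution $P$ on $N$--tuples
can be coupled with a product distribution $P'$ so that the expected Hamming
distance is at most $\sqrt{ND(P\|P')}$. Apply it for each value of $\Omega$. We
obtain $\tilde S^N$, exactly uniform on $\chS^N$ given $\Omega$, with
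$\sum_i\Pr\{\tilde S_i\ne\hS_i\}=o(n)$. Let $\Theta$ collect the random seeds
of the decoder and of this coupling. A {\it run} of the system is then a
function of $\Omega$ and of $S_1,\ldots,S_n,\Theta$, all of which are
independent.

Let $\tilde A$ be the set of entries of $U^N$ addressed by $\tilde S^N$. Let
$A\subseteq\tilde A$ consist of those in positions $i$ with $\tilde S_i=\hS_i$
and $d(U_i,\hU_i)=0$. Let $B$ be the set of entries of $X^n$ addressed by $S^n$.
The decoder states the contents of $A$ correctly. The counts have bounded
second moments, so the Cauchy--Schwarz inequality and (\ref{means}) give
\begin{equation}\label{sizes}
\bE\|\tilde A\setminus A\|=o(n),\qquad \bE\|A\|=n\bar t+o(n),\qquad
\bE\|B\|=n\bar t+o(n).
\end{equation}
Since $A\subseteq\tilde A$, every source entry $a$ satisfies, uniformly in
$\Omega$,
\begin{equation}\label{rare}
\mu_a:=\Pr\{a\in A|\Omega\}=O(L^{-2}),\qquad\mbox{and hence}\qquad
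\sum_a\mu_a^2=O(nL^{-2}).
\end{equation}

\head{Step 2: Two runs with the same input.}
Consider two runs with the same $\Omega$ and fresh independent seeds
$\Theta,\Theta'$. The states $S^n$ and $S'^n$ may be coupled in any way, even
depending on $\Omega$, provided that each has its true distribution given
$\Omega$. We claim that, uniformly over such couplings,
\begin{equation}\label{contract}
\bE\|A\triangle A'\|\le\bE\|B\triangle B'\|+o(n).
\end{equation}
Indeed,
\begin{eqnarray*}
L\,\bE\|A\cup A'\|
&\stackrel{\rm(a)}{\le}&I(U^N;Y^n,Y'^n,A,A',K,\Theta,\Theta')\\
&\stackrel{\rm(b)}{\le}&H(Y^n,Y'^n)+H(A)+H(A')\\
&\stackrel{\rm(c)}{\le}&L\,\bE\|B\cup B'\|+2H(S^n)+2H(A)\\
&\stackrel{\rm(d)}{\le}&L\,\bE\|B\cup B'\|+O(n\log L).
\end{eqnarray*}
Here (a) holds because $U^N$ is uniform and the other RV's determine both the
locations and the contents of $A\cup A'$. Step (b) holds because
$(K,\Theta,\Theta')$ is independent of $U^N$, and (c) because the two outputs
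are described by their states and the contents of $B\cup B'$. In (d), a state
has $O(1)$ addresses on average, and $A$ is described by $O(nL^2)$ indicators of
mean $O(L^{-2})$. Dividing by $L$ and using (\ref{sizes}) proves
(\ref{contract}).

\head{Step 3: Each entry is delivered by a single channel use.}
We need a lemma in the spirit of the Friedgut--Kalai--Naor theorem \cite{FKN}
and of its biased version \cite{Filmus}.

\begin{lemma}
Let $f\in\{0,1\}$ be a function of independent RV's $S_1,\ldots,S_n,\Theta$. Put
$\mu=\bE f$, $g_j=\bE[f|S_j]-\mu$, $v=\sum_j\bE g_j^2$, $h_j=1\{g_j>1/2\}$ and
$h=\sum_jh_j$. Then $v\le\mu$, $\bE h\le4\mu$, and
$$\bE|f-h|\le31\sqrt{\mu(\mu-v)}+16\mu^2.$$
\end{lemma}

\noindent{\it Proof.}
Let $g=\sum_jg_j$. The $g_j$ are independent and centered, and $|g_j|\le1$. Hence
$$\bE(f-g)^2=\mu-v,\qquad \bE g^3=\sum_j\bE g_j^3,\qquad
\bE g^4\le v+3v^2\le4\mu.$$
Since $f\in\{0,1\}$, we have $|g(1-g)|\le|f-g|(1+|g|)$. By Cauchy--Schwarz,
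$$\kappa:=\sum_j\bE[g_j^2(1-g_j)]=\bE[g^2(1-g)]\le3\sqrt{\mu(\mu-v)}.$$
Each $g_j^2(1-g_j)$ is nonnegative. It is at least $(1-g_j)/4$ when $h_j=1$, and
at least $g_j^2/2$ when $h_j=0$. Therefore
$$\bE[h(1-f)]\le\sum_j\bE[h_j(1-g_j)]\le4\kappa,\qquad
\bE h\ge\sum_j\bE[h_jg_j^2]\ge v-2\kappa.$$
Also $\bE h\le4v\le4\mu$, so $\bE\binom h2\le8\mu^2$ by independence. As
$[h-f]_+\le h(1-f)+\binom h2$,
$$\bE|f-h|=2\bE[h-f]_++\bE(f-h)\le10\kappa+16\mu^2+(\mu-v),$$
and the claim follows. $\Box$

\medskip
Obtain $S'^n$ from $S^n$ by redrawing each state independently with probability
$1/2$. Then $\bE\|B\triangle B'\|\le\bE\|B\|$, so (\ref{sizes}) and
(\ref{contract}) give
\begin{equation}\label{half}
\bE\|A\cap A'\|\ge\tfrac12\bE\|A\|-o(n).
\end{equation}
Condition on $\Omega$, put $f_a=1\{a\in A\}$, and use the notation of Lemma 2
with a subscript $a$. In the orthogonal (Efron--Stein) decomposition of
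$\bE[f_a|\Omega,S^n]$, this redrawing multiplies the part of degree $l$ by
$2^{-l}$ \cite[Section 8.3]{OD}. The parts of degree 0 and 1 have squared norms
$\mu_a^2$ and $v_a$, and the total squared norm is at most $\mu_a$. Hence
$$\bE[f_af'_a|\Omega]\le\mu_a^2+\frac{v_a}2+\frac{\mu_a-v_a}4
=\mu_a^2+\frac{\mu_a}2-\frac{\mu_a-v_a}4.$$
Sum over $a$ with the weights of the entries, which lie in $[1,\tau]$. By
(\ref{rare}) and (\ref{half}), $\bE\sum_a(\mu_a-v_a)=o(n)$.

For a state $s$, define the set of source entries
$F_j(s)=\{a:h_{a,j}(s)=1\}$, which also depends on $\Omega$. Lemma 2 and
Cauchy--Schwarz give
\begin{equation}\label{local}
\bE\sum_a\Big|1\{a\in A\}-\sum_j1\{a\in F_j(S_j)\}\Big|=o(n)
\end{equation}
and
\begin{equation}\label{rareF}
\sum_j\Pr\{a\in F_j(S_j)|\Omega\}\le4\mu_a=O(L^{-2}).
\end{equation}

\head{Step 4: Each entry is delivered by a single read.}
Put
$$\Phi_j(s,s')=\|F_j(s)\triangle F_j(s')\|-\|B(s)\triangle B(s')\|.$$
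Take a coupling as in Step 2 whose pairs $(S_j,S'_j)$ are independent over $j$
given $\Omega$. Dropping the subscript $a$, we have
$$\sum_jh'_j(1-h_j)=h'(1-h)+\sum_{j\ne l}h'_jh_l
\le f'(1-f)+|f-h|+|f'-h'|+\sum_{j\ne l}h'_jh_l.$$
The last sum has conditional mean at most $16\mu_a^2$. Add the same inequality
with the two runs exchanged, and sum over $a$ with weights. By (\ref{rare}),
(\ref{contract}) and (\ref{local}), we get
$\bE\sum_j\Phi_j(S_j,S'_j)\le o(n)$, uniformly over these couplings.

Now let $(T,T')$ be any pair of random states, independent of $\Omega$, whose
two marginals are at most $bP_S$, where $b$ does not depend on $L$. We claim that
\begin{equation}\label{plus}
\bE\sum_j[\Phi_j(T,T')]_+=o(n).
\end{equation}
For each $\Omega$ and $j$, restrict the symmetric measure
$(P_{TT'}+P_{T'T})/(2b)$ to the symmetric set $\{\Phi_j>0\}$. Its marginals are
equal and are at most $P_S$. Complete it to a coupling of $P_S$ with itself by
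adding mass on the diagonal, where $\Phi_j=0$. The preceding bound, applied to
the product of these couplings, is (\ref{plus}).

The state $\emptyset$ with no reads has probability $\nu(0)>0$. By
(\ref{rareF}), $F_j(\emptyset)$ is empty for large $L$. Thus (\ref{plus}), with
$T\sim P_S$ and $T'=\emptyset$, bounds the positive part of
$\|F_j(S_j)\|-\|B(S_j)\|$. The sum over $j$ of these differences has mean $o(n)$,
by (\ref{sizes}) and (\ref{local}). Consequently,
\begin{equation}\label{weight}
\bE\sum_j\big|\,\|F_j(S_j)\|-\|B(S_j)\|\,\big|=o(n).
\end{equation}

Regard a single read $\beta$ as the state that contains only this read. Fix a
count vector $k$, not depending on $L$, and let $L$ be large enough that no list
is cut. Let $T$ be a state with counts $k$ and uniform addresses, and let
$\beta$ be its read in a specified position. Since $\nu$ is strictly positive,
the distributions of $T$ and $\beta$ are both at most a constant times $P_S$.
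Since $B(\beta)\subseteq B(T)$,
$$2\|F_j(\beta)\setminus F_j(T)\|=\Phi_j(T,\beta)
+\big(\|B(T)\|-\|F_j(T)\|\big)-\big(\|B(\beta)\|-\|F_j(\beta)\|\big).$$
Choose $j$ uniformly from $[n]$. Weights are integers, so by (\ref{plus}) and
(\ref{weight}), the following hold for all reads $\beta$ of $T$, with
probability tending to one:
$$F_j(\beta)\subseteq F_j(T),\qquad \|F_j(\beta)\|=\|B(\beta)\|,\qquad
\|F_j(T)\|=\|B(T)\|.$$
By (\ref{rareF}), a given entry lies in $F_j(\beta)$ with conditional
probability $O(L^{-2})$. Different reads have independent addresses, and on the
above event each $F_j(\beta)$ has at most $\tau$ elements. So these sets are
also pairwise disjoint with probability tending to one. Comparing weights, they
then partition $F_j(T)$. Finitely many vectors $k$ carry all but an arbitrarily
small part of $\nu$. Hence, with probability tending to one, no list of channel
use $j$ is cut, and $F_j(S_j)$ is partitioned into nonempty sets $F_j(\beta)$,
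one per read, each of the same weight as its read.

The expected number of reads on this event is $|\calP|-o(1)$. On the other hand,
(\ref{local}) gives
$$\bE\sum_j|F_j(S_j)|\le\bE|\tilde A|+o(n)\le2n\sum_tm_t+o(n)=n|\calP|+o(n).$$
So, with probability tending to one, each of these sets is moreover a single
entry. Its weight forces it to have the type of its read. Call channel use $j$
{\it regular} when all of this holds.

If $F_j(\beta)$ is a single entry, let the {\it destination} of $\beta$ in
channel use $j$ be the position $i\in[2n]$ of that entry. Otherwise, let it be
1. Given $\Omega$ and $j$, the destination depends only on the port and the
address. Let $M_{(i,t)}$ be the number of reads of type $t$ with destination
$i$, counted before the lists are cut. Enlarge the probability space by the
uncut counts $\tilde M_{(i,t)}$ behind $\tilde S_i$. Given $\Omega$, these form
$2n$ independent vectors with distribution $\hat\nu$. Then
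\begin{equation}\label{counts}
\sum_\sigma\Pr\{M_\sigma\ne\tilde M_\sigma\}=o(n).
\end{equation}
To see this, identify a slot with its table and compare, in turn,
$$\tilde M_\sigma,\qquad|\tilde A\cap\sigma|,\qquad|A\cap\sigma|,\qquad
\sum_j|F_j(S_j)\cap\sigma|,\qquad M_\sigma.$$
The first two differ only if a list is cut or an address is repeated. The next
two comparisons are (\ref{sizes}) and (\ref{local}). In the last one, only
irregular channel uses contribute. Their expected number of reads is $o(n)$ by
Cauchy--Schwarz, and so is the expected total size of their sets $F_j(S_j)$, by
(\ref{weight}).

\head{Step 5: The destinations form a nearly perfect wiring.}
Fix a value of $\Omega$ for which (\ref{counts}) holds conditionally. Let
$r_{jp}(i)$ be the fraction of the addresses of $(j,p)$ with destination $i$.
The counts of the ports of one type are independent and geometric. Thus, for
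$\sigma=(i,t)$,
$$-\log\Pr\{M_\sigma=0\}=\sum_{j,\,p:\,t(p)=t}\log(1+r_{jp}(i)),\qquad
\bE M_\sigma=\sum_{j,\,p:\,t(p)=t}r_{jp}(i).$$
Outside $o(n)$ exceptional slots, $\Pr\{M_\sigma\ne\tilde M_\sigma\}=o(1)$
uniformly. For the remaining slots, the first sum is $m_t+o(1)$, because
$\Pr\{\tilde M_\sigma=0\}=2^{-m_t}$. The second is at least $m_t-o(1)$, because
$\tilde M_\sigma$ has mean $m_t$ and a bounded second moment. Since
$\sum_i\bE M_{(i,t)}=2nm_t$, the exceptional slots have total mean $o(n)$.

By strong concavity, $\log(1+r)-r\ge r(1-r)/6$ on $[0,1]$. Use this on the
non--exceptional slots, and $r(1-r)\le r$ on the others, to obtain
$$\sum_{j,p}\Big(1-\max_ir_{jp}(i)\Big)
\le\sum_{j,p}\sum_ir_{jp}(i)\big(1-r_{jp}(i)\big)=o(n).$$
Let $\pi(j,p)$ maximize $r_{jp}(i)$. Redirecting all reads of $(j,p)$ to
$\pi(j,p)$ moves $o(n)$ reads in expectation, and each move affects two slots.
Hence
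$$\sum_\sigma\eta_\sigma=o(n),\qquad\mbox{where}\quad
\eta_\sigma=\Pr\{M^\pi_\sigma\ne\tilde M_\sigma\}.$$
By (\ref{wiredgf}), for slots $\sigma=(i,t)$ and $\sigma'=(i',t')$ with
$t\ne t'$,
$$\Pr\{M^\pi_\sigma=0\}=2^{-\deg\sigma},\qquad
\Pr\{M^\pi_\sigma=M^\pi_{\sigma'}=0\}
=2^{-\deg\sigma-\deg\sigma'}(1+\theta)^{e_\pi(\sigma,\sigma')}.$$
The same probabilities for $\tilde M$ are $2^{-m_t}$ and
$2^{-m_t-m_{t'}}(1+\theta)^{\hat e_{tt'}1\{i=i'\}}$. All exponents are integers.
So there is an $\eta>0$, independent of $L$, such that (\ref{perfect}) holds
whenever the slots involved satisfy $\eta_\sigma\le\eta$.

Only $o(n)$ slots have $\eta_\sigma>\eta$. Their total degree is $o(n)$, since
all other slots have the correct degree and $\sum_i\deg(i,t)=2nm_t$. A slot
$\sigma$ takes part in at most $1+\tau+|\calP|\deg\sigma$ violated conditions.
Thus $\pi$ has $o(n)$ violations, and $\TM$ halts by Lemma 1. This proves part
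(a).

\section{Proof of the Direct Part of Theorem 1}

Suppose that $\TM$ halts, and let $\pi$ be a perfect wiring, of size $n$. The
encoder copies the source table of each slot to every port wired to that slot.
For each slot, the decoder concatenates the received lists of these ports in a
fixed order, and keeps at most the first $L$ addresses. It knows the correct
contents at all of them.

The list of slot $\sigma$ has length
$$\min\Big\{L,\sum_{(j,p)\ {\rm wired\ to}\ \sigma}\min\{L,k_{jp}\}\Big\}
=\min\{L,M^\pi_\sigma\}.$$
By (\ref{perfect}), the right--hand side of (\ref{wiredgf}) equals
$\prod_{i=1}^{2n}\hat G(z_{(i,1)},\ldots,z_{(i,\tau)})$. Hence the vectors
$(M^\pi_{(i,t)})_{t\in[\tau]}$, $i\in[2n]$, are independent, each with
distribution $\hat\nu$. Given the counts, all retained addresses are independent
and uniform, since different slots use different reads. None of these RV's
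depends on the input. The lists therefore have exactly the joint distribution
produced by $2n$ uses of the target.

The decoder draws each $\hS_i$ independently and uniformly among the elements of
$\chS$ that represent the lists of position $i$, and attaches the contents. For
every input $u^{2n}$, the output then has distribution
$\prod_iP_{\hU|U}(\cdot|u_i)$. This proves part (b).

Finally, the decoder can be made deterministic. Append to each channel output
two independent uniform symbols from a set of size $|\chS|!$, and use them for
the last drawing. Part (a) remains true for this channel, because a randomized
decoder could have generated these symbols by itself.

\end{document}
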